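# The bias cost of i.i.d. eigencoefficients in multiple taper spectral estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multitaper inference treats the $K$ tapered Fourier transforms at a given frequency as independent and identically distributed (i.i.d.) complex Gaussians. We determine how much local bias this model costs. Consider real orthonormal tapers, a stationary Gaussian series of length $N$ and a fixed frequency in $(0,\frac12)$, with $K\to\infty$ and $K\le N^{1-\epsilon}$. Require the i.i.d. model, with some common variance, to hold asymptotically in total variation for every smooth positive spectrum. Then the least attainable local bias is asymptotically **one, two or three** times that of the minimum bias tapers of Riedel and Sidorenko. The factor changes from one to two at $K\asymp N^{2/3}$ and from two to three at $K\asymp N^{4/5}$. We give the exact trade-off between bias and total variation at the first transition for every positive $C^2$ spectrum, and at the second for first order moving averages. The lower bounds follow from a new inequality for orthonormal functions on an interval. They are attained by translates of a single taper.

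## 1. Introduction

Let $x_1,\dots,x_N$ be a segment of a stationary Gaussian series with spectral density $S$. Given real orthonormal tapers $u^{(1)},\dots,u^{(K)}$, Thomson's method [11] forms the *eigencoefficients* and their average power,

$$y_k=\sum_{n=1}^N u^{(k)}_n x_n e^{-2\pi i nf},\qquad \hat S(f)=\frac1K\sum_{k=1}^K|y_k|^2 .$$

The usual confidence intervals and tests are derived by treating the $y_k$ as i.i.d. circular complex Gaussians.

Riedel and Sidorenko [9] found the orthonormal tapers which minimize the local bias $\int g^2|U(g)|^2dg$, where $U$ is the Fourier transform of the taper. For $1\ll K\ll N$, these minimum bias (MB) tapers and their sinusoidal approximants have average local bias asymptotic to $K^2/(12N^2)$. The error analysis in [9] calls for $K\asymp N^{4/5}$ tapers. A continuous time version of the minimization appears in Nuttall and Amoroso [7].

Later work gives rigorous bias, variance and tail bounds for $\hat S$ as $K$ grows [1, 4, 10]. It is also known that the slope and curvature of $S$ appear in the covariance matrix of the eigencoefficients. Quadratic inverse methods estimate them from it [8, 12]. We know of no earlier result on how much bias is needed to remove these effects from the joint distribution.

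We solve this problem asymptotically for $K\to\infty$, $K\le N^{1-\epsilon}$. Suppose that $(y_1,\dots,y_K)$ must approach an i.i.d. circular Gaussian vector in total variation, for every positive $C^\infty$ spectrum and each $0<f<\frac12$. The answer is as follows.

| Number of tapers | Least average local bias | Attained by |
|---|---|---|
| $K\ll N^{2/3}$ | $K^2/(12N^2)$ | MB tapers |
| $N^{2/3}\lesssim K\ll N^{4/5}$ | $K^2/(6N^2)$ | overlapping translates with a nearly triangular spectral window |
| $N^{4/5}\lesssim K\le N^{1-\epsilon}$ | $K^2/(4N^2)$ | disjoint segments with a smoothed sine taper |

The lower bounds apply to all real orthonormal families. They already hold if the i.i.d. model is required for one first order moving average at one frequency $f\ne\frac14$.

The numbers $\frac1{12},\frac16,\frac14$ are familiar as the error variances of a quantizer with no dither, rectangular dither and triangular dither [3, 6]. Our tapers use the same moment conditions, together with Nyquist's criterion for orthogonal translates and the segment averaging of Bartlett [2] and Welch [13]. The main new step is to show that no other family does better.

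Section 2 expresses the total variation distance through the covariance matrix. Section 3 proves the lower bounds on the local bias, and Section 4 constructs the tapers. The main theorems are in Section 5. In Section 6 we apply them to the MB, sinusoidal and Slepian tapers. The Appendix contains a Gaussian calculation.

## 2. Joint Distribution of the Eigencoefficients

The process is real, Gaussian and stationary, with mean zero. Its spectral density is positive, of period one and twice continuously differentiable. The frequency $f\in(0,\frac12)$ is fixed. A *family* consists of $K$ orthonormal vectors in $\mathbb R^N$ for each $N$. Limits are taken as $N\to\infty$, always with

$$K\to\infty,\qquad w=K/N\to0 .$$

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\circ=A-(\operatorname{tr}A/K)I$.

Let $U^{(k)}(g)=\sum_nu^{(k)}_ne^{-2\pi ing}$. For a real function $p$, define the Hermitian matrix

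$$T[p]_{jk}=\int_{-1/2}^{1/2}p(g)\,U^{(j)}(g)\overline{U^{(k)}(g)}\,dg .$$

Then $T[1]=I$, and $p\le q$ implies $T[p]\le T[q]$. The matrix $T[p]$ is real for even $p$ and purely imaginary for odd $p$. The covariance matrix of the eigencoefficients is

$$\Gamma=E\,yy^*=T[S(f-g)] .$$

The *bias ratio* of the family is

$$\beta=\frac{12}{Kw^2}\operatorname{tr}T[g^2].$$

It is the average local bias in units of $K^2/(12N^2)$. By Bessel's inequality $\sum_k|U^{(k)}|^2\le N$, and this sum has integral $K$. Its second moment is least when it fills $[-w/2,w/2]$, so $\beta\ge1$.

The *distance from the i.i.d. model* is

$$\Delta=\inf_{\sigma>0}\ \sup_A\big|\Pr(y\in A)-\Pr(\sqrt\sigma\,\zeta\in A)\big|,$$

where $\zeta$ has $K$ independent standard circular complex Gaussian entries. The common variance $\sigma$ is free, so a bias shared by all the eigencoefficients is not counted in $\Delta$.

We shall use the matrices

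$$M=T\Big[\frac{\sin2\pi g}{2\pi}\Big],\qquad G=T\Big[\frac{\sin^2\pi g}{\pi^2}\Big],\qquad \Lambda_\delta=T[1_{|g|\ge\delta}] ,$$

and the normalized quantities

$$\beta_0=\frac{12\operatorname{tr}G}{Kw^2}\le\beta,\qquad \chi^2=\frac{12\|M\|_F^2}{Kw^2}.$$

The slope of $S$ enters $\Gamma$ through $M$, and the curvature enters through $G$. Let $\Psi(\tau)=\Pr(|Z|\le\tau/2)$, where $Z$ is standard normal.

**Lemma 2.1.** *If $\|G\|\to0$, then*

$$\Delta\ge\Psi\big(\|\Gamma^\circ\|_F/S(f)\big)-o(1).$$

*If $\operatorname{tr}\Lambda_\delta\to0$ for every $\delta>0$, then $\Delta=\Psi\big(\|\Gamma^\circ\|_F/S(f)\big)+o(1)$.*

The proof is in the Appendix.

## 3. Lower Bounds on the Local Bias

### 3.1 Continuous Time Case

Let $u_1,\dots,u_K$ be orthonormal functions on $[0,1]$ which vanish at both ends and have square integrable derivatives. Put $D=\frac1{2\pi i}\frac d{dt}$ and

$$\mathcal M_{jk}=\langle Du_j,u_k\rangle,\qquad \mathcal G_{jk}=\langle Du_j,Du_k\rangle .$$

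The diagonal entries of $\mathcal G$ are the local biases. Denote its eigenvalues by $\lambda_1\ge\dots\ge\lambda_K$.

**Theorem 3.1.** *Let $0<r<1$ and $\gamma=r/(1-r)$. Then*

$$\operatorname{tr}\mathcal G+\gamma\|\mathcal M\|_F^2\ \ge\ \frac{(1+r)K^3}{12}. \tag{1}$$

*For every integer $1\le m\le rK$,*

$$\lambda_1+\dots+\lambda_m+\gamma\|\mathcal M\|_F^2\ \ge\ \frac{mK^2}4-\frac{m^3}{12r}. \tag{2}$$

As $r\to0$, inequality (1) becomes the Berezin–Li–Yau bound $\operatorname{tr}\mathcal G\ge K^3/12$ for an interval [5]. As $r\to1$, it shows that this bound doubles when $\mathcal M=0$.

The proof uses two lemmas. The first shows that a minimizer mixes frequencies only in disjoint pairs.

**Lemma 3.2.** *Let $D$ be a Hermitian matrix with simple eigenvalues. For a subspace $\mathcal W$ with orthogonal projection $P$, put*

$$F(\mathcal W)=\operatorname{tr}(PD^2)+\gamma\operatorname{tr}(PDPD).$$

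*The minimum of $F$ over subspaces of dimension $m$ is a sum of $m$ terms, each of one of the following forms:*

*(i) $\xi^2/(1-r)$, where $\xi$ is an eigenvalue of $D$;*

*(ii) $\xi\eta-(\xi-\eta)^2/(4\gamma)$, where $\xi>0$ and $-\eta<0$ are eigenvalues of $D$ with $|\xi-\eta|\le r(\xi+\eta)$.*

*No eigenvalue is used twice.*

Proof: A minimizer exists by compactness. Relative to $\mathcal W\oplus\mathcal W^\perp$, write

$$D=\begin{pmatrix}A&B^*\\B&C\end{pmatrix}.$$

The first variation of $F$ is $\operatorname{tr}[\delta P\,(D^2+2\gamma DPD)]$, where $\delta P$ is any Hermitian matrix with zero diagonal blocks. The lower left block of $D^2+2\gamma DPD$ must therefore vanish:

$$CB=-(1+2\gamma)BA .$$

Multiplying on the left by $B^*$ shows that $B^*BA$ is Hermitian. Hence $A$ and $B^*B$ commute.

Let $z_1,\dots,z_m$ be a common orthonormal eigenbasis, with $Az_j=\alpha_jz_j$ and $B^*Bz_j=\nu_j^2z_j$. The vectors $Bz_j$ are mutually orthogonal and lie in $\mathcal W^\perp$. Moreover,

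$$Dz_j=\alpha_jz_j+Bz_j,\qquad D(Bz_j)=\nu_j^2z_j-(1+2\gamma)\alpha_jBz_j .$$

Thus the spaces $\operatorname{span}(z_j,Bz_j)$ are invariant under $D$ and mutually orthogonal. They carry disjoint sets of eigenvalues, and

$$F(\mathcal W)=\sum_j\big[(1+\gamma)\alpha_j^2+\nu_j^2\big].$$

If $\nu_j=0$, then $\alpha_j$ is an eigenvalue and the $j$th term has form (i). Otherwise $D$ has negative determinant on the $j$th space. Its eigenvalues $\xi$ and $-\eta$ there satisfy

$$\xi-\eta=-2\gamma\alpha_j,\qquad \xi\eta=(1+2\gamma)\alpha_j^2+\nu_j^2 .$$

The $j$th term equals $\xi\eta-\gamma\alpha_j^2$, and $\xi+\eta\ge2(1+\gamma)|\alpha_j|=|\xi-\eta|/r$. This is form (ii). ∎

The remaining problem is to match frequencies. As in linear programming duality, we bound it by putting a price on each frequency. Set $r_\pm=(1\pm r)/2$ and

$$\psi(\xi)=\begin{cases}\dfrac{1+r}4-\dfrac{\xi^2}{1-r},&0\le\xi\le r_-,\\[2mm] \dfrac{(r_+-\xi)_+^2}{2r},&\xi\ge r_- .\end{cases}$$

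This function is continuous, nonnegative and nonincreasing.

**Lemma 3.3.** *A term of form (i) is at least $\frac{1+r}4-\psi(|\xi|)$. A term of form (ii) is at least $\frac{1+r}4-\psi(\xi)-\psi(\eta)$.*

Proof: The function $\xi^2/(1-r)+\psi(\xi)$ equals $(1+r)/4$ on $[0,r_-]$. Beyond $r_-$ its derivative is $\xi/r_--(r_+-\xi)_+/r\ge0$. This proves the first claim.

For the second, write

$$2r\,\psi(\xi)=(r_+-\xi)^2-e(\xi),\qquad e(\xi)=(\xi-r_+)_+^2+\frac{r_+}{r_-}(r_--\xi)_+^2 .$$

With $d=\xi+\eta$, expanding the squares gives

$$\xi\eta-\frac{(\xi-\eta)^2}{4\gamma}+\psi(\xi)+\psi(\eta)=\frac{1+r}4+\frac{r_+(d-1)^2-e(\xi)-e(\eta)}{2r}.$$

The constraint in (ii) says that $\xi/d$ and $\eta/d$ lie in $[r_-,r_+]$.

If $d\ge1$, then $\xi\ge r_-$ and

$$e(\xi)\le(\xi-\xi/d)^2\le(d-1)^2\,r_+\,\xi/d .$$

Adding the same bound for $\eta$ gives $e(\xi)+e(\eta)\le r_+(d-1)^2$.

If $d<1$, then $dr_-\le\xi\le r_+$, so $e(\xi)\le r_+r_-(1-d)^2$. The same holds for $\eta$, and $2r_-\le1$. In both cases the last fraction is nonnegative. ∎

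Proof of Theorem 3.1: Fix $1\le m\le K$ and $s\in(0,\frac12)$. The functions $e^{2\pi i\xi t}$, $\xi\in s+\mathbb Z$, form an orthonormal basis of $L_2[0,1]$. Since $u_k$ vanishes at both ends, $D$ multiplies its coefficient at frequency $\xi$ by $\xi$. Number the frequencies so that $|\xi_1|<|\xi_2|<\cdots$.

The span of the $u_k$ contains a subspace $\mathcal W$ of dimension $m$ which is orthogonal to the first $K-m$ exponentials. Let $z_1,\dots,z_m$ be an orthonormal basis of $\mathcal W$. Fan's principle, and the fact that compression reduces the Frobenius norm, give

$$\sum_{k\le m}\lambda_k+\gamma\|\mathcal M\|_F^2\ \ge\ \sum_j\|Dz_j\|^2+\gamma\sum_{j,k}|\langle Dz_j,z_k\rangle|^2=F(\mathcal W).$$

Truncate the expansions of the $z_j$ at frequency $\xi_n$. For large $n$ the truncations span an $m$-dimensional space $\mathcal W_n$. The expansions of both $z_j$ and $Dz_j$ converge, so $F(\mathcal W_n)\to F(\mathcal W)$.

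Apply the two lemmas to $D/K$ on the span of the exponentials numbered $K-m+1,\dots,n$. At most $2m$ frequencies are used, and $\psi$ is nonnegative and nonincreasing. Therefore

$$F(\mathcal W)\ge K^2\Big[\frac{m(1+r)}4-\sum_{j=K-m+1}^{K+m}\psi\big(|\xi_j|/K\big)\Big].$$

When $s$ is uniform on $(0,\frac12)$, $|\xi_j|$ is uniform on $(\frac{j-1}2,\frac j2)$. Averaging over $s$ and setting $t=m/K$, we obtain

$$\sum_{k\le m}\lambda_k+\gamma\|\mathcal M\|_F^2\ \ge\ K^3\Big[\frac{t(1+r)}4-2\int_{(1-t)/2}^{(1+t)/2}\psi(\xi)\,d\xi\Big].$$

Twice the integral equals $(1+r)/6$ when $t=1$. It equals $rt/4+t^3/(12r)$ when $t\le r$. These values give (1) and (2). ∎

**Corollary 3.4.** *For all such functions $u_1,\dots,u_K$,*

$$\Big(\operatorname{tr}\mathcal G-\frac{K^3}{12}\Big)^{1/2}+\|\mathcal M\|_F\ \ge\ \Big(\frac{K^3}{12}\Big)^{1/2}.$$

Proof: Let $c=\|\mathcal M\|_F(12/K^3)^{1/2}$. If $0<c<1$, the choice $r=1-c$ in (1) gives $12\operatorname{tr}\mathcal G/K^3\ge1+(1-c)^2$. If $c=0$, let $r\to1$. If $c\ge1$, let $r\to0$. ∎

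### 3.2 Discrete Time Case

For $0\le\mu\le1$, consider the function

$$\ell_\mu(t)=\tfrac14\big(1-\min(t,\mu)^2\big),\qquad 0\le t\le1 .$$

For uniform $t$ it has mean $b(\mu)/12$ and variance $d(\mu)$, where

$$b(\mu)=3-3\mu^2+2\mu^3,\qquad d(\mu)=\frac{\mu^5}{30}-\frac{\mu^6}{36}. \tag{3}$$

As $\mu$ increases from 0 to 1, $b(\mu)$ decreases from 3 to 2. For $\mu>0$, $d(\mu)$ is positive.

**Lemma 3.5.** *Consider a family with $\|G\|\to0$.*

*(a) If $\limsup\beta_0\le1+r^2$ with $0\le r\le1$, then $\liminf\chi\ge1-r$.*

*(b) If $\limsup\beta_0\le b(\mu)$ and $\chi\to0$, then $\liminf\|G^\circ\|_F^2/(Kw^4)\ge d(\mu)$.*

Proof: Interpolate the values $\sqrt{N+1}\,u^{(k)}_n$ linearly between the points $n/(N+1)$, with value zero at 0 and 1. The interpolants have Gram matrix $R=I-\frac{2\pi^2}3G$, and $\|R^{-1}\|\to1$. After orthonormalization by $R^{-1/2}$, their matrices are

$$\mathcal M=(N+1)R^{-1/2}MR^{-1/2},\qquad \mathcal G=(N+1)^2R^{-1/2}GR^{-1/2}.$$

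Part (a) now follows from Corollary 3.4.

For (b), let $\ell$ be the nonincreasing step function on $[0,1]$ which takes each eigenvalue of $G/w^2$ on an interval of length $1/K$. Then $\int\ell=\beta_0/12$ and $\operatorname{Var}\ell=\|G^\circ\|_F^2/(Kw^4)$. For $0<t<1$, apply (2) with $m=\lfloor tK\rfloor$ and $r>t$. Letting $N\to\infty$ and then $r\to1$ gives

$$\liminf\int_0^t\ell\ \ge\ \frac t4-\frac{t^3}{12}.$$

For $t\le\mu$ the right side equals $\int_0^t\ell_\mu$.

Let $p(t)=(\mu^2-t^2)_+/4$, which differs from $\ell_\mu$ by a constant. We have

$$\int_0^1\ell\,p=\int_0^\mu\frac t2\Big(\int_0^t\ell\Big)dt,$$

so Fatou's lemma gives $\liminf\int\ell p\ge\int\ell_\mu p$. By hypothesis, $\limsup\int\ell\le\int\ell_\mu$. Hence

$$\liminf\operatorname{Cov}(\ell,p)\ge\operatorname{Cov}(\ell_\mu,p)=\operatorname{Var}p=d(\mu).$$

The Cauchy–Schwarz inequality yields $\liminf\operatorname{Var}\ell\ge d(\mu)$. ∎

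## 4. Translated Tapers

Both constructions start from the first sinusoidal taper of length $L$, with entries $\sqrt{2/(L+1)}\,\sin\frac{\pi n}{L+1}$. Its transform $V$ satisfies [9, Lemma 3.4]

$$\int_{-1/2}^{1/2}g^2|V(g)|^2dg=\frac{1+o(1)}{4L^2}\qquad(L\to\infty). \tag{4}$$

### 4.1 Overlapping Translates

A *kernel* is an even function $\rho\ge0$, supported in $[-\frac32,\frac32]$, with $\sum_{n\in\mathbb Z}\rho(\xi+n)=1$ almost everywhere. Its moment functions are

$$m_j(\xi)=\sum_n(\xi+n)^j\rho(\xi+n),\qquad j=1,2 .$$

Their means and variances refer to $\xi$ uniform on $[-\frac12,\frac12]$.

Take $L=\lceil N/\sqrt K\rceil$ and $h=\lfloor(N-L)/K\rfloor$, so that $hw\to1$ and $h/L\to0$. The function

$$Q(g)=\int\rho(\xi)\,|V(g-\xi/h)|^2d\xi$$

is an even nonnegative trigonometric polynomial of degree less than $L$. By the Fejér–Riesz theorem, it is the squared modulus of the transform of a real sequence $\phi_1,\dots,\phi_L$. We define the *translated tapers with kernel $\rho$* by

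$$u^{(k)}_n=\phi_{n-(k-1)h},\qquad k=1,\dots,K .$$

They fit in the record because $(K-1)h+L\le N$.

**Lemma 4.1.** *The translated tapers are orthonormal. They satisfy $\limsup\beta\le12\int m_2$, and $\operatorname{tr}\Lambda_\delta\to0$ for every $\delta>0$. Moreover,*

$$\frac{\|\Gamma^\circ\|_F^2}{Kw^2}\to S'(f)^2\operatorname{Var}m_1 ,$$

*and if $m_1=0$, then*

$$\frac{\|\Gamma^\circ\|_F^2}{Kw^4}\to \tfrac14S''(f)^2\operatorname{Var}m_2 .$$

Proof: For $p$ of period one, set

$$p_\eta(\xi)=\sum_n\rho(\xi+n)\,p\Big(\eta+\frac{\xi+n}h\Big),$$

and let $\hat p_\eta(l)$ be its Fourier coefficients in $\xi$. Substituting the definition of $Q$ gives

$$T[p]_{jk}=\int_{-1/2}^{1/2}|V(\eta)|^2e^{-2\pi ilh\eta}\,\hat p_\eta(l)\,d\eta,\qquad l=j-k. \tag{5}$$

For $p=1$ we have $p_\eta=1$, which proves orthonormality.

The function $Q$ is the density, modulo one, of $\eta+\xi/h$, where $\eta$ and $\xi$ are independent with densities $|V|^2$ and $\rho$. By (4), each taper has local bias at most $h^{-2}\int m_2+O(L^{-2})$. For large $N$,

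$$\operatorname{tr}\Lambda_\delta\le K\int_{|\eta|\ge\delta/2}|V|^2=O(K/L^2)=O(w^2).$$

Now take $p(g)=S(f-g)$. Uniformly in $\xi$ and $\eta$,

$$p_\eta(\xi)=S(f-\eta)-\frac{S'(f-\eta)}h\,m_1(\xi)+\frac{S''(f-\eta)}{2h^2}\,m_2(\xi)+o(h^{-2}).$$

By (5), $\Gamma$ is Toeplitz, say $\Gamma_{jk}=c_{j-k}$. The first term of the expansion affects only $c_0$. By Parseval's identity and Minkowski's inequality, the remainder contributes $o(h^{-2})$ to the $\ell_2$ norm of $(c_l)$.

For $j=1,2$, the integrals

$$\int|V(\eta)|^2e^{-2\pi ilh\eta}S^{(j)}(f-\eta)\,d\eta$$

are uniformly bounded. They tend to $S^{(j)}(f)$ for each fixed $l$, because $\int h^2\eta^2|V|^2\to0$. By dominated convergence, $hc_l\to-S'(f)\hat m_1(l)$ in $\ell_2(\mathbb Z\setminus\{0\})$. If $m_1=0$, then likewise $h^2c_l\to\frac12S''(f)\hat m_2(l)$. The two limits follow from

$$\|\Gamma^\circ\|_F^2=\sum_{l\ne0}(K-|l|)_+|c_l|^2 .\qquad∎$$

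We need two sets of kernels.

*Trapezoidal kernels.* For $0<r\le1$, let $\rho_r(\xi)=\min\{1,(r_+-|\xi|)_+/r\}$. Let $\rho_0$ be the indicator of $[-\frac12,\frac12]$. Then $\rho_r$ is the convolution of centered uniform distributions of widths 1 and $r$. The function $m_1$ is odd. It equals $\xi$ on $[0,r_-]$ and, for $r>0$, falls linearly to zero at $\frac12$. Thus

$$12\int m_2=1+r^2,\qquad \operatorname{Var}m_1=\frac{(1-r)^2}{12}. \tag{6}$$

*Slope-free kernels.* For $|\xi|<\frac12$, put $v(\xi)=\ell_\mu(1-2|\xi|)$ and

$$\tilde\rho_\mu(\xi)=1-v(\xi)-\xi^2,\qquad \tilde\rho_\mu(\xi\pm1)=\tfrac12\big(v(\xi)+\xi^2\mp\xi\big).$$

These values are nonnegative because $|\xi|(1-|\xi|)\le v(\xi)\le\frac14$. Direct substitution gives $m_1=0$ and $m_2=v$. Hence

$$12\int m_2=b(\mu),\qquad \operatorname{Var}m_2=d(\mu). \tag{7}$$

The two sets meet at the triangle $\rho_1=\tilde\rho_1=(1-|\xi|)_+$. The kernel $\tilde\rho_0$ is the quadratic B-spline.

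### 4.2 Disjoint Translates

**Lemma 4.2.** *If $K\le N^{1-\epsilon}$, there is a family with $\limsup\beta\le3$ such that $\Delta\to0$ for every positive $S\in C^\infty$ and every $f\in(0,\frac12)$.*

Proof: Fix an integer $J>1/\epsilon$. Put $h=\lfloor N/K\rfloor$, $q=\lfloor\sqrt h\rfloor$ and $L=h-(J+1)q$. Convolve the sinusoidal taper of length $L$ with $J$ moving averages of length $q$, and normalize. The result has length at most $h-q$. Take its $K$ translates by multiples of $h$.

The transform $B$ of one moving average satisfies

$$|B(g)|\le\min\{1,(2q|g|)^{-1}\},\qquad |B(g)|^{2J}\ge1-O(q^2g^2).$$

By (4), the normalizing constant tends to one and each taper has local bias at most $(1+o(1))/(4h^2)$. Thus $\limsup\beta\le3$. Also $\operatorname{tr}\Lambda_\delta=O(Kq^{-2J})=O(N^{1-J\epsilon})\to0$.

The supports are separated by at least $q$. The autocovariances at lags below $q$ therefore contribute a scalar matrix to $\Gamma$. The remaining lags contribute a matrix of operator norm at most $\sum_{|n|\ge q}|Ex_0x_n|$, which is $O(q^{-2J})$ because $S$ is smooth. Hence $\|\Gamma^\circ\|_F=O(\sqrt K\,q^{-2J})\to0$, and Lemma 2.1 applies. ∎

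## 5. Optimal Local Bias under the I.I.D. Model

We first give the trade-off at the two critical scales. By an *MA(1) spectrum* we mean $S(f)=1+a\cos2\pi f$ with $0<|a|<1$.

**Theorem 5.1.** *Assume the setting of Section 2.*

*(a) Let $K^3/N^2\to\kappa<\infty$ and $0\le r\le1$. For every positive $C^2$ spectrum, every family with $\limsup\beta\le1+r^2$ satisfies*

$$\liminf\Delta\ \ge\ \Psi\Big(\frac{|S'(f)|}{S(f)}\,(1-r)\sqrt{\kappa/12}\Big). \tag{8}$$

*(b) Let $K^5/N^4\to\kappa<\infty$ and $0\le\mu\le1$, with $b$ and $d$ as in (3). For every MA(1) spectrum, every family with $\limsup\beta\le b(\mu)$ satisfies*

$$\liminf\Delta\ \ge\ \Psi\Big(\frac{|S''(f)|}{2S(f)}\sqrt{\kappa\,d(\mu)}\Big). \tag{9}$$

*(c) The translated tapers with kernel $\rho_r$ in case (a), and $\tilde\rho_\mu$ in case (b), obey the bias constraint. Their $\Delta$ converges to the right side of (8) or (9), respectively, for every positive $C^2$ spectrum and every $f\in(0,\frac12)$.*

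*(d) The bounds (8) and (9) remain true if only $\beta_0$ is constrained. They also hold for $\kappa=\infty$ when the coefficient of $\sqrt\kappa$ is nonzero, and then $\Delta\to1$.*

Proof: Part (c) follows from Lemmas 2.1 and 4.1 together with (6) and (7). We prove the lower bounds in the stronger form (d).

Rotate the tapers by a real orthogonal matrix so that $G$ is diagonal, and discard those with $G_{kk}>w$. At most $\operatorname{tr}G/w=O(Kw)=o(K)$ tapers are discarded. These operations map i.i.d. circular Gaussian vectors to vectors of the same kind, so they do not increase $\Delta$. They preserve $\kappa$ and the bound on $\limsup\beta_0$. We may therefore assume that $\|G\|=O(w)$.

For (8), Taylor's theorem gives

$$\Gamma=S(f)I-S'(f)M+E,\qquad -CG\le E\le CG,$$

where $C$ depends only on $S$. Since $\operatorname{tr}[(CG-E)(CG+E)]\ge0$,

$$\|E\|_F^2\le C^2\|G\|_F^2\le C^2\|G\|\operatorname{tr}G=O(Kw^3).$$

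The matrix $M$ has zero trace. Hence

$$\|\Gamma^\circ\|_F\ge\sqrt{Kw^2/12}\,\big(|S'(f)|\chi-o(1)\big).$$

As $Kw^2=K^3/N^2$, Lemmas 3.5(a) and 2.1 give (8).

For (9), we may assume $\kappa>0$, so that $Kw^2\to\infty$. For an MA(1) spectrum the expansion is exact:

$$\Gamma=S(f)I-S'(f)M+\tfrac12S''(f)G .$$

Since $M$ is imaginary and $G$ is real,

$$\|\Gamma^\circ\|_F^2=\tfrac1{12}S'(f)^2Kw^2\chi^2+\tfrac14S''(f)^2\|G^\circ\|_F^2 .$$

Here $S'(f)\ne0$. Along any subsequence on which $\chi$ stays away from zero, Lemma 2.1 gives $\Delta\to1$. Along any subsequence on which $\chi\to0$, Lemmas 3.5(b) and 2.1 give (9). ∎

**Theorem 5.2.** *Let $K\to\infty$ with $K\le N^{1-\epsilon}$ for some $\epsilon>0$. Suppose that one of the following cases holds, and set*

$$b^*=\begin{cases}1&\text{if }K/N^{2/3}\to0,\\ 2&\text{if }\liminf K/N^{2/3}>0\text{ and }K/N^{4/5}\to0,\\ 3&\text{if }\liminf K/N^{4/5}>0 .\end{cases}$$

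*(i) There is a family of real orthonormal tapers with $\beta\to b^*$ such that $\Delta\to0$ for every positive $S\in C^\infty$ and every $f\in(0,\frac12)$. In the first two cases $S\in C^2$ suffices.*

*(ii) If a family of real orthonormal tapers has $\Delta\to0$ for one MA(1) spectrum at one frequency $f\in(0,\frac12)$, $f\ne\frac14$, then $\liminf\beta\ge b^*$.*

Proof: We begin with (ii). The bound $\beta\ge1$ always holds. In the second case, suppose that $\liminf\beta<2$. Along a subsequence, $\beta\le1+r^2$ for some $r<1$, and $K^3/N^2\to\kappa\in(0,\infty]$. Then (8) contradicts $\Delta\to0$.

In the third case, suppose that $\liminf\beta<3$. Along a subsequence, $\beta\le b(\mu)$ for some $\mu>0$, and $K^5/N^4\to\kappa\in(0,\infty]$. Since $S''(f)\ne0$ for $f\neq\frac14$, (9) gives a contradiction.

For (i), in the first two cases apply Theorem 5.1(c) with $\kappa=0$ and the kernels $\rho_0$ and $\tilde\rho_1$. In the third case apply Lemma 4.2. Each family has $\limsup\beta\le b^*$, and (ii) shows that $\beta$ converges to $b^*$. ∎

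## 6. Comparison with the Standard Tapers

**Corollary 6.1.** *Assume the setting of Section 2. If $K/N^{2/3}\to0$, the MB and sinusoidal tapers have $\Delta\to0$. If $K/N^{2/3}\to\infty$ and $S'(f)\ne0$, they have $\Delta\to1$. In the latter case $\Delta\to1$ also for the first $K=\lfloor2NW\rfloor$ Slepian tapers of half-bandwidth $W$.*

Proof: The MB tapers minimize $\beta$, so comparison with the kernel $\rho_0$ gives $\beta\to1$. The sinusoidal tapers have $G_{kk}=\pi^{-2}\sin^2\frac{\pi k}{2N+2}$. Both families therefore have $\limsup\beta_0\le1$.

If $K/N^{2/3}\to0$, then $\operatorname{tr}G\to0$, and hence $\operatorname{tr}\Lambda_\delta\to0$. By Bessel's inequality,

$$\|\Gamma-S(f)I\|_F^2\le\operatorname{tr}T\big[(S(f-g)-S(f))^2\big]=O(\operatorname{tr}G).$$

Lemma 2.1 gives $\Delta\to0$. If $K/N^{2/3}\to\infty$, Theorem 5.1(d) gives $\Delta\to1$.

It remains to show that the Slepian tapers have $\limsup\beta_0\le1$ in this range. Their concentrations $\theta_k=\int_{-W}^W|U^{(k)}|^2$ satisfy $\theta_k\ge\frac12$ for $k\le K$ [4, Section 2.3], and $\sum_{k\le K}(1-\theta_k)=O(\log N)$ [1, Lemma 3.1].

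Let $z^{(k)}$ be the infinite sequence with transform $\theta_k^{-1/2}U^{(k)}1_{[-W,W]}$. These sequences are orthonormal, and $z^{(k)}_n=\theta_k^{1/2}u^{(k)}_n$ for $1\le n\le N$. Bessel's inequality gives $\sum_k|z^{(k)}_n|^2\le2W$.

Now $4\pi^2G_{kk}$ is the sum of the squared first differences of $u^{(k)}$, extended by zero. We bound the interior differences by those of $\theta_k^{-1/2}z^{(k)}$, and the two end terms by the last inequality. This gives

$$\operatorname{tr}G\le\sum_{k}\theta_k^{-2}\int_{-W}^Wg^2|U^{(k)}|^2dg+O(W)\le\tfrac23NW^3+O(W^2\log N+W).$$

The right side is $(1+o(1))Kw^2/12$ when $K/N^{2/3}\to\infty$. ∎

The cost can also be expressed through the asymptotic local loss of [9, Theorem 5.1]. For uniform weights, that loss is

$$\Big[\frac{\beta S''(f)K^2}{24N^2}\Big]^2+\frac{S(f)^2}K .$$

When $S''(f)\ne0$, it has the optimal order $N^{-4/5}$ only for $K\asymp N^{4/5}$, and its minimum over $K$ is proportional to $\beta^{2/5}$. By Theorem 5.2, requiring $\Delta\to0$ for all smooth positive spectra multiplies the best value of this loss by $3^{2/5}\approx1.55$.

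## 7. Conclusion

For real orthonormal tapers and Gaussian data, the minimum local bias is compatible with asymptotically i.i.d. eigencoefficients for all smooth positive spectra only when $K=o(N^{2/3})$. With more tapers, the effect of the spectral slope must be removed, and this doubles the local bias. From $K\asymp N^{4/5}$ up to $N^{1-\epsilon}$, the curvature must also affect all eigencoefficients equally, and the local bias triples. Translates of one taper attain both bounds without knowledge of the spectrum.

Total variation is a demanding criterion. When $\Delta\to0$, every test based on the eigencoefficients and calibrated under the i.i.d. model with unknown variance keeps its level asymptotically. When $\Delta\to1$, some statistic distinguishes the data from that model. A particular approximation, such as the $\chi^2_{2K}$ law for $\hat S$, may remain accurate for larger $K$, and our lower bounds make no claim about it.

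## Appendix: Proof of Lemma 2.1

Since $\|G\|\le\delta^2+\operatorname{tr}\Lambda_\delta$, the second hypothesis of the lemma implies the first. Assume that $\|G\|\to0$. For each $\varepsilon>0$ we have $|S(f-g)-S(f)|\le\varepsilon+C_\varepsilon\sin^2\pi g$. Hence $\|\Gamma-S(f)I\|\to0$.

The complementary covariance is

$$\tilde\Gamma_{jk}=E\,y_jy_k=\int_{-1/2}^{1/2}S(g)\,U^{(j)}(f-g)\,U^{(k)}(f+g)\,dg .$$

Let $\delta=\min(f,\frac12-f)$. For every $g$, at least one of $f-g$ and $f+g$ is at distance at least $\delta$ from the integers. Split the integral into two parts accordingly. The map $c\mapsto\sum c_kU^{(k)}$ is an isometry, and its restriction to $|g|\ge\delta$ has squared norms $\|\Lambda_\delta\|$ (operator) and $\operatorname{tr}\Lambda_\delta$ (Frobenius). Therefore

$$\|\tilde\Gamma\|\le2\|S\|_\infty\|\Lambda_\delta\|^{1/2},\qquad \|\tilde\Gamma\|_F\le2\|S\|_\infty(\operatorname{tr}\Lambda_\delta)^{1/2}. \tag{10}$$

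Since $\Lambda_\delta\le C_\delta G$, we have $\|\tilde\Gamma\|\to0$.

It follows that $\sum|y_k|^2/K\to S(f)$ in probability. If $\sigma$ stays away from $S(f)$, this statistic separates $y$ from $\sqrt\sigma\,\zeta$, and their distance tends to one. We may thus restrict attention to sequences $\sigma\to S(f)$.

The real vector $(\operatorname{Re}y,\operatorname{Im}y)$ has covariance $\frac\sigma2(I+H)$, where $\|H\|\to0$ and

$$\tau^2:=\tfrac12\|H\|_F^2=\frac{\|\Gamma-\sigma I\|_F^2+\|\tilde\Gamma\|_F^2}{\sigma^2}.$$

Let $\omega_i$ be the eigenvalues of $H$. Under the i.i.d. model, the log likelihood ratio is distributed as

$$\mathcal L=\frac12\sum_i\Big[\frac{\omega_i}{1+\omega_i}Z_i^2-\ln(1+\omega_i)\Big],$$

with independent standard normal $Z_i$. Its mean is $-(1+o(1))\tau^2/2$ and its variance is $(1+o(1))\tau^2$. The total variation distance equals $E(1-e^{\mathcal L})_+$.

Pass to a subsequence on which $\tau\to\tau_0\in[0,\infty]$. If $\tau_0$ is finite, then $\mathcal L$ converges in law to the normal distribution with mean $-\tau_0^2/2$ and variance $\tau_0^2$, by Lyapunov's theorem and $\max|\omega_i|\to0$. The distance then tends to $\Psi(\tau_0)$. If $\tau_0=\infty$, Chebyshev's inequality gives $\mathcal L\to-\infty$ in probability, and the distance tends to one. In all cases the distance is $\Psi(\tau)+o(1)$.

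Finally, $\|\Gamma-\sigma I\|_F\ge\|\Gamma^\circ\|_F$, with equality for $\sigma=\operatorname{tr}\Gamma/K$. This inequality and (10) prove both assertions. ∎

## References

1. L. D. Abreu and J. L. Romero, "MSE estimates for multitaper spectral estimation and off-grid compressive sensing," *IEEE Trans. Inform. Theory* 63 (2017); arXiv:1703.08190.
2. M. S. Bartlett, "Periodogram analysis and continuous spectra," *Biometrika* 37 (1950).
3. R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inform. Theory* 39 (1993).
4. S. Karnik, J. Romberg and M. A. Davenport, "Thomson's multitaper method revisited," arXiv:2103.11586.
5. P. Li and S.-T. Yau, "On the Schrödinger equation and the eigenvalue problem," *Comm. Math. Phys.* 88 (1983).
6. S. P. Lipshitz, R. A. Wannamaker and J. Vanderkooy, "Quantization and dither: a theoretical survey," *J. Audio Eng. Soc.* 40 (1992).
7. A. H. Nuttall and F. Amoroso, "Minimum Gabor bandwidth of M orthogonal signals," *IEEE Trans. Inform. Theory* 11 (1965).
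8. G. A. Prieto, R. L. Parker, D. J. Thomson, F. L. Vernon and R. L. Graham, "Reducing the bias of multitaper spectrum estimates," *Geophys. J. Int.* 171 (2007).
9. K. S. Riedel and A. Sidorenko, "Minimum bias multiple taper spectral estimation," *IEEE Trans. Signal Process.* 43 (1995), 188–195; arXiv:1803.04078.
10. J. L. Romero and M. Speckbacher, "Spectral-norm risk rates for multi-taper estimation of Gaussian processes," arXiv:2110.06625.
11. D. J. Thomson, "Spectrum estimation and harmonic analysis," *Proc. IEEE* 70 (1982).
12. D. J. Thomson, "Quadratic-inverse spectrum estimates: applications to palaeoclimatology," *Phil. Trans. R. Soc. Lond. A* 332 (1990).
13. P. D. Welch, "The use of fast Fourier transform for the estimation of power spectra," *IEEE Trans. Audio Electroacoust.* 15 (1967).
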